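\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\mvec}{vec}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of Uniform Validity for a Test of\\ Linear Systems with Unknown Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the sample-splitting test of \citet{bai2026} for the hypothesis that a linear system with estimated coefficients can be solved in a known polyhedron. Their main theorem shows that the test has uniform asymptotic level when the dimensions of the system grow with the sample size. We give a short, elementary proof of that theorem. At a solution of the system, three exact least-squares identities express both the numerator and the standard error of the test statistic through the estimation error applied to fixed vectors. Second moments then control every remainder term. The argument needs no Taylor expansion, matrix perturbation theorem, matrix Bernstein inequality, or Gaussian coupling. It also gives the conclusion under weaker rate restrictions.
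\end{abstract}

\section{Introduction}

Let $Z_1,\dots,Z_n$ be i.i.d.\ draws from a distribution $P\in\mathbf P$ that determines a $p\times d$ matrix $A(P)$ and a vector $\beta(P)\in\mathbb R^p$. We are concerned with tests of
\begin{equation}\label{eq:null}
H_0: P\in\mathbf P_0:=\{P\in\mathbf P: A(P)x=\beta(P)\text{ for some }x\in\mathcal X\}~,
\end{equation}
where the polyhedron $\mathcal X:=\{x\in\mathbb R^d: A^{\mathsf e}x=\beta^{\mathsf e},\ A^{\mathsf i}x\le\beta^{\mathsf i}\}$ is known and nonempty. Confidence sets for many partially identified parameters are obtained by inverting such tests. \citet{bai2026} propose to choose a direction with one part of the sample and to run a one-sided test in that direction with the rest. Their Theorem 4.1 shows that this procedure has asymptotic level $\alpha$ uniformly over $\mathbf P_0$, even when $p$ and $d$ grow with $n$.

Our contribution is a simpler proof of that theorem. The difficulty is that the statistic and its standard error involve a projection and a pseudoinverse built from an estimated matrix of growing dimension. The original proof linearizes the statistic at every value of a nuisance parameter. It uses a mean-value expansion of the projection, the perturbation bounds of \citet{wedin1973} and \citet{chen2016}, the matrix Bernstein inequality of \citet{tropp2012}, and a Gaussian coupling from \citet{belloni2019}. These steps take twelve auxiliary lemmas, in addition to a convex-analytic description of the null hypothesis.

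Size control, however, concerns only the value of the nuisance parameter that solves the system. At that value the statistic has the structure of a correctly specified linear regression, and exact identities replace the expansion. In these identities the estimation error is applied to just three nonrandom vectors, so Chebyshev's inequality gives all the rates. In operator norm only consistency is needed, and we prove it by a short counting argument. Lyapunov's central limit theorem finishes the proof. No lemma of \citet{bai2026} is invoked, nor is any of the four results just cited.

Several other procedures address \eqref{eq:null} or close variants. \citet{fang2023} treat known $A(P)$. \citet{cox2025} and \citet{goff2025} allow estimated coefficients, and \citet{budanova2026} apply feasibility tests to the value of a linear program. Their validity results concern different statistics, and the original proof is the only earlier proof of the present theorem that we know of. We retain three of its ideas: bounding the statistic by its value at a null point, conditioning on the first subsample, and bounding a covariance form on Kronecker products. Our other ingredients are classical. The projection identity is familiar from least-squares perturbation theory \citep{wedin1973,stewart1977}. The counting argument is the trace method of \citet{wigner1955}, and sharper forms of the bound it gives are well known \citep[see][]{tropp2015}. Proving uniformity along subsequences is standard \citep[see][]{andrews2020}.

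Section \ref{sec:identities} states the algebraic facts on which the proof rests. Section \ref{sec:test} recalls the test and its assumptions and states the theorem. The appendices contain the complete proofs.

\section{Some Useful Identities under \texorpdfstring{$\mathbf P_0$}{P0}}\label{sec:identities}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the induced operator norm of a matrix, and $\dagger$ for the Moore--Penrose pseudoinverse. Let $\lin(\mathcal X):=\{v: A^{\mathsf e}v=0,\ A^{\mathsf i}v=0\}$, and let the $\ell$ columns of $L$ be an orthonormal basis of this space. The function $h(x):=1+\mathbf 1'(\beta^{\mathsf i}-A^{\mathsf i}x)$ is at least one on $\mathcal X$. The nuisance parameter of the test ranges over
\[
\mathcal H:=\cl\big\{\big(x/h(x),\,1/h(x)\big): x\in\mathcal X\cap\lin(\mathcal X)^\perp\big\}~.
\]
For $(z,t)\in\mathcal H$, put
\[
A_0(P):=A(P)L~,\qquad b_{z,t}(P):=A(P)z-\beta(P)t~,\qquad M(P):=\mathbf I_p-A_0(P)A_0(P)^\dagger~.
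\]
If $\ell=0$, the column space of $A_0(P)$ is $\{0\}$ and $M(P)=\mathbf I_p$. The null hypothesis enters the proof only through the following observation.

\begin{lemma}\label{lem:null}
For each $P\in\mathbf P_0$ there are $(z,t)\in\mathcal H$ and $\gamma\in\mathbb R^\ell$ such that $b_{z,t}(P)=A_0(P)\gamma$.
\end{lemma}

In other words, at some point of $\mathcal H$ the regression of $b_{z,t}(P)$ on $A_0(P)$ fits perfectly. The next lemma describes this regression when both sides are replaced by estimates.

\begin{lemma}\label{lem:identities}
Let $A_0$ and $\hat A_0=A_0+\Delta$ be $p\times\ell$ matrices, with $\hat A_0$ of full column rank. Set $M:=\mathbf I_p-A_0A_0^\dagger$ and $\hat M:=\mathbf I_p-\hat A_0\hat A_0^\dagger$. For any $\hat b,y\in\mathbb R^p$ and $\gamma\in\mathbb R^\ell$, with $r:=\hat b-\hat A_0\gamma$,
\begin{equation}\label{eq:identities}
\hat M\hat b=\hat Mr~,\qquad
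\hat A_0^\dagger\hat b=\gamma+\hat A_0^\dagger r~,\qquad
\hat My-My=-\hat M\Delta A_0^\dagger y-(\hat A_0^\dagger)'\Delta'My~.
\end{equation}
\end{lemma}

Once $\hat A_0^\dagger$ is bounded, Lemma \ref{lem:identities} leaves only the vectors $r$, $\Delta A_0^\dagger y$, and $\Delta'My$ to be controlled. At the point supplied by Lemma \ref{lem:null}, each is a nonrandom linear function of the estimation error.

\section{The Test}\label{sec:test}

\subsection{Description of the Test}

The procedure in this subsection is that of \citet[Section 4]{bai2026}. Divide the sample into two parts. The first may have any size, and the second has size $m=m(n)\to\infty$. The first part produces a direction $\hat y\in\mathbb R^p$ with $\|\hat y\|_1\le1$. Any measurable rule is allowed, including the quadratic program of \citet{bai2026}. All other estimators use only the second part, which we label $Z_1,\dots,Z_m$.

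Given estimators $\hat A$ and $\hat\beta$, let $\hat A_0:=\hat AL$ and $\hat b_{z,t}:=\hat Az-\hat\beta t$. There are two cases. When $M(P)$ is \emph{known}, which includes $\ell=0$, set $\hat M:=M(P)$ and $\hat D_{z,t}(y):=M(P)y$. When $M(P)$ is \emph{estimated}, set $\hat M:=\mathbf I_p-\hat A_0\hat A_0^\dagger$ and
\begin{equation}\label{eq:Dhat}
\hat D_{z,t}(y):=\begin{pmatrix}-\hat A_0^\dagger y\otimes\hat M\hat b_{z,t}-\hat A_0^\dagger\hat b_{z,t}\otimes\hat My\\ \hat My\end{pmatrix}~.
\end{equation}
Let $\hat V_{z,t}$ estimate the covariance matrix $V_{z,t}(P)$ defined below, fix $\underline\sigma>0$, and define
\[
\tau_{z,t}(y):=\frac{\sqrt m\,\hat b_{z,t}'\hat My}{\big(\{\hat D_{z,t}(y)'\hat V_{z,t}\hat D_{z,t}(y)\}\vee\underline\sigma^2\big)^{1/2}}~.
\]
With $c_{1-\alpha}$ the $1-\alpha$ quantile of $N(0,1)$, the test is
\[
\phi_n:=I\{T_n>c_{1-\alpha}\}~,\qquad T_n:=\inf_{(z,t)\in\mathcal H}\tau_{z,t}(\hat y)~.
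\]
Whether the infimum is attained plays no role below.

\subsection{Properties of the Test}

The next five conditions are Assumptions 4.1--4.5 of \citet{bai2026}, written for the second subsample. The dimensions, the sets $\mathcal X$ and $\mathbf P_0$, and the bounds $K_0,K_1,K_2\in[1,\infty)$ may change with $n$. The constants $\underline\sigma$, $\underline s$, and $K_\xi$ may not. Every bound and stochastic order is uniform over $P\in\mathbf P_0$ and nonrandom $(z,t)\in\mathcal H$, with the suprema taken outside the probability.

\begin{assumption}\label{ass:linear}
There are mean-zero functions $\Psi_A(Z_i,P)\in\mathbb R^{p\times d}$ and $\varphi_\beta(Z_i,P)\in\mathbb R^p$ for which $\Psi_i:=\Psi_A(Z_i,P)L$ and $\varphi_{z,t,i}:=\Psi_A(Z_i,P)z-t\varphi_\beta(Z_i,P)$ have the following properties.
\begin{enumerate}
\item[(a)] For some nonrandom $0\le a_m=o(\sqrt m)$,
\[
\Big\|\hat A_0-A_0(P)-\frac1m\sum_{i=1}^m\Psi_i\Big\|+\Big\|\hat b_{z,t}-b_{z,t}(P)-\frac1m\sum_{i=1}^m\varphi_{z,t,i}\Big\|=O_P(a_m/m)~.
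\]
\item[(b)] $\|\Psi_i\|\le K_0$ almost surely, and $\|E_P[\Psi_i\Psi_i']\|\vee\|E_P[\Psi_i'\Psi_i]\|\vee E_P\|\varphi_{z,t,i}\|^2\le K_1$.
\end{enumerate}
If $M(P)$ is known, the conditions on $\hat A_0$ and $\Psi_i$ are omitted.
\end{assumption}

\begin{assumption}\label{ass:rank}
$\|b_{z,t}(P)\|\le K_2$. If $M(P)$ is estimated, there is also an $\underline s>0$ such that $\|A_0(P)v\|\ge\underline s\|v\|$ for all $v\in\mathbb R^\ell$.
\end{assumption}

\noindent In the estimated case, Assumption \ref{ass:rank} implies $\ell\le p$. In that case, let $V_{z,t}(P)$ be the covariance matrix of $((\mvec\Psi_i)',\varphi_{z,t,i}')'$, and let
\begin{equation}\label{eq:xi}
\xi_{z,t,i}:=M(P)\varphi_{z,t,i}-M(P)\Psi_iA_0(P)^\dagger b_{z,t}(P)-(A_0(P)^\dagger)'\Psi_i'M(P)b_{z,t}(P)~.
\end{equation}
In the known case, let $V_{z,t}(P):=\var_P[\varphi_{z,t,i}]$ and $\xi_{z,t,i}:=M(P)\varphi_{z,t,i}$.

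\begin{assumption}\label{ass:moment}
For some $K_\xi<\infty$, $E_P|\xi_{z,t,i}'y|^3\le K_\xi^3$ whenever $\|y\|_1\le1$.
\end{assumption}

\begin{assumption}\label{ass:variance}
$\|\hat V_{z,t}-V_{z,t}(P)\|$ is $o_P(K_2^{-2})$ if $M(P)$ is estimated and $o_P(1)$ if $M(P)$ is known.
\end{assumption}

\begin{assumption}\label{ass:rates}
If $M(P)$ is estimated, then $K_2(K_0\vee K_1)\log(1+p)=o(\sqrt m)$ and $K_2a_m=o(\sqrt m)$.
\end{assumption}

\noindent Because $K_2\ge1$, $\ell\le p$, and $\log(1+p)\ge\log2$, the restrictions in Assumption \ref{ass:rates} imply
\begin{equation}\label{eq:weak}
K_2(K_1+a_m)=o(\sqrt m)\qquad\text{and}\qquad K_0^2\log(1+\ell)=o(m)~.
\end{equation}
The proof uses Assumption \ref{ass:rates} only through \eqref{eq:weak}. The first claim below is Theorem 4.1 of \citet{bai2026}.

\begin{theorem}\label{thm:main}
Let $0<\alpha<1/2$. Under Assumptions \ref{ass:linear}--\ref{ass:rates},
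\[
\limsup_{n\to\infty}\sup_{P\in\mathbf P_0}E_P[\phi_n]\le\alpha~.
\]
The conclusion remains true if the two restrictions in Assumption \ref{ass:rates} are replaced by \eqref{eq:weak}.
\end{theorem}

\begin{remark}
\citet{bai2026} consider the benchmark $K_0\vee K_1\vee a_m\lesssim p$ and $K_2\lesssim\sqrt p$. These bounds deliver Assumption \ref{ass:rates} when $p^3\log^2(1+p)=o(m)$, and they deliver \eqref{eq:weak} as soon as $p^3=o(m)$. Assumption \ref{ass:variance} must be checked separately in either case.
\end{remark}

\begin{remark}
The original argument also gives an asymptotic expansion at points $(z,t)$ with $M(P)b_{z,t}(P)\ne0$. The theorem does not require that expansion, and we do not derive it.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Andrews et~al.(2020)]{andrews2020}
Andrews, D. W. K., Cheng, X. and Guggenberger, P. (2020). Generic results for establishing the asymptotic size of confidence sets and tests. \emph{Journal of Econometrics}, 218, 496--531.

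\bibitem[Bai et~al.(2026)]{bai2026}
Bai, Y., Ponomarev, K., Tabord-Meehan, M., Santos, A., Shaikh, A. M. and Torgovitsky, A. (2026). Inference for linear systems with unknown coefficients. arXiv:2604.24904.

\bibitem[Belloni et~al.(2019)]{belloni2019}
Belloni, A., Chernozhukov, V., Chetverikov, D. and Fern\'andez-Val, I. (2019). Conditional quantile processes based on series or many regressors. \emph{Journal of Econometrics}, 213, 4--29.

\bibitem[Billingsley(1995)]{billingsley1995}
Billingsley, P. (1995). \emph{Probability and Measure}, 3rd ed. Wiley.

\bibitem[Budanova and Mbakop(2026)]{budanova2026}
Budanova, S. and Mbakop, E. (2026). Inference on linear programs via feasibility testing. arXiv:2610.25453.

\bibitem[Chen et~al.(2016)]{chen2016}
Chen, Y. M., Chen, X. S. and Li, W. (2016). On perturbation bounds for orthogonal projections. \emph{Numerical Algorithms}, 73, 433--444.

\bibitem[Cox et~al.(2025)]{cox2025}
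Cox, G., Shi, X. and Shimizu, Y. (2025). Testing inequalities linear in nuisance parameters. arXiv:2510.27633.

\bibitem[Fang et~al.(2023)]{fang2023}
Fang, Z., Santos, A., Shaikh, A. M. and Torgovitsky, A. (2023). Inference for large-scale linear systems with known coefficients. \emph{Econometrica}, 91, 299--327.

\bibitem[Goff and Mbakop(2025)]{goff2025}
Goff, L. and Mbakop, E. (2025). Testing the solvability of systems of linear inequalities. arXiv:2506.06776.

\bibitem[Stewart(1977)]{stewart1977}
Stewart, G. W. (1977). On the perturbation of pseudo-inverses, projections and linear least squares problems. \emph{SIAM Review}, 19, 634--662.

\bibitem[Tropp(2012)]{tropp2012}
Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 389--434.

\bibitem[Tropp(2015)]{tropp2015}
Tropp, J. A. (2015). The expected norm of a sum of independent random matrices: An elementary approach. arXiv:1506.04711.

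\bibitem[Wedin(1973)]{wedin1973}
Wedin, P.-\AA. (1973). Perturbation theory for pseudo-inverses. \emph{BIT}, 13, 217--232.

\bibitem[Wigner(1955)]{wigner1955}
Wigner, E. P. (1955). Characteristic vectors of bordered matrices with infinite dimensions. \emph{Annals of Mathematics}, 62, 548--564.

\end{thebibliography}

\appendix

\section{Proofs of Main Results}

\subsection{Proof of Lemma \ref{lem:null}}

Take $x\in\mathcal X$ with $A(P)x=\beta(P)$. The vector $x_\perp:=x-LL'x$ lies in $\mathcal X\cap\lin(\mathcal X)^\perp$. Put $t:=1/h(x_\perp)$, $z:=tx_\perp$, and $\gamma:=-tL'x$. Then $(z,t)\in\mathcal H$ and $b_{z,t}(P)=tA(P)(x_\perp-x)=A_0(P)\gamma$. \qed

\subsection{Proof of Lemma \ref{lem:identities}}

The first two identities hold because $\hat M\hat A_0=0$ and $\hat A_0^\dagger\hat A_0=\mathbf I_\ell$. For the third, write
\[
\hat M-M=\hat M(\mathbf I_p-M)-(\mathbf I_p-\hat M)M=\hat MA_0A_0^\dagger-(\hat A_0^\dagger)'\hat A_0'M~,
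\]
and substitute $\hat MA_0=-\hat M\Delta$ and $\hat A_0'M=\Delta'M$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\noindent\emph{Step 1: Reduction to a scalar statistic.}
For each $P\in\mathbf P_0$, fix $(z,t)$ and $\gamma$ as in Lemma \ref{lem:null}. Since $T_n\le\tau_{z,t}(\hat y)$ and $\hat y$ is independent of the second subsample,
\[
E_P[\phi_n]\le\sup_{\|y\|_1\le1}P\{\tau_{z,t}(y)>c_{1-\alpha}\}~.
\]
Suppose the theorem fails. Then, along a subsequence, there are nonrandom $P=P_n\in\mathbf P_0$ and $y=y_n$ with $\|y\|_1\le1$ such that
\begin{equation}\label{eq:contra}
\liminf P\{\tau_{z,t}(y)>c_{1-\alpha}\}>\alpha~.
\end{equation}
The assumptions are uniform, so they hold along this subsequence. We work along it and suppress $n$, $P$, and $(z,t)$ in the notation. Put
\[
u:=My~,\qquad \eta_i:=\xi_i'y~,\qquad \sigma^2:=E\eta_i^2~,\qquad S:=\frac1{\sqrt m}\sum_{i=1}^m\eta_i~.
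\]
Note that $Mb=0$, $\|u\|\le\|y\|\le1$, $E\eta_i=0$, and $\sigma\le K_\xi$. We claim that
\begin{equation}\label{eq:claim}
\sqrt m\,\hat b'\hat My=S+o_P(1)\qquad\text{and}\qquad\hat D'\hat V\hat D=\sigma^2+o_P(1)~.
\end{equation}

To see that \eqref{eq:claim} suffices, pass to a further subsequence on which $\sigma\to\sigma_\infty$. Then $S$ converges in distribution to $N(0,\sigma_\infty^2)$. If $\sigma_\infty=0$, this is Chebyshev's inequality. If $\sigma_\infty>0$, it follows from Assumption \ref{ass:moment} and Lyapunov's theorem, which states that $S/\sigma$ is asymptotically $N(0,1)$ whenever $E|\eta_i|^3/(\sigma^3\sqrt m)\to0$ \citep[Theorem 27.3]{billingsley1995}. By \eqref{eq:claim} and Slutsky's lemma, $\tau(y)$ converges in distribution to $N(0,\rho^2)$, where $\rho:=\sigma_\infty/(\sigma_\infty\vee\underline\sigma)\le1$. Because $c_{1-\alpha}>0$, this law has no atom at $c_{1-\alpha}$ and has mass at most $\alpha$ above it. This contradicts \eqref{eq:contra}.

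If $M$ is known, then $\hat D=u$, $\eta_i=\varphi_i'u$, and $\hat b'\hat My=(\hat b-b)'u$. Thus \eqref{eq:claim} is immediate from Assumptions \ref{ass:linear}(a) and \ref{ass:variance}. It remains to prove \eqref{eq:claim} when $M$ is estimated and \eqref{eq:weak} holds.

\medskip
\noindent\emph{Step 2: The estimation error.}
Let $\Delta:=\hat A_0-A_0$. By Assumption \ref{ass:linear}, Lemma \ref{lem:trace}, and \eqref{eq:weak},
\[
\|\Delta\|=O_P\big(K_0\sqrt{\log(1+\ell)/m}+a_m/m\big)=o_P(1)~.
\]
We may therefore work on the event $\|\Delta\|\le\underline s/2$. There $\|\hat A_0v\|\ge\underline s\|v\|/2$ for all $v$, so $\hat A_0$ has full column rank and $\|\hat A_0^\dagger\|\le2/\underline s$.

Let $G_i:=(\Psi_i,\varphi_i)$, a $p\times(\ell+1)$ matrix, and let $\varepsilon:=\sqrt{K_1/m}$, which tends to zero. For nonrandom $v=(v_0',v_1)'\in\mathbb R^{\ell+1}$ and $w\in\mathbb R^p$, Assumption \ref{ass:linear}(b) gives
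\begin{equation}\label{eq:second}
\begin{aligned}
E\|G_iv\|^2&\le2E\|\Psi_iv_0\|^2+2v_1^2E\|\varphi_i\|^2\le2K_1\|v\|^2~,\\
E\|G_i'w\|^2&=E\|\Psi_i'w\|^2+E(\varphi_i'w)^2\le2K_1\|w\|^2~.
\end{aligned}
\end{equation}
Averaging the independent, mean-zero $G_i$ divides these second moments by $m$. The matrix $(\Delta,\hat b-b)$ differs from that average by $O_P(a_m/m)=o_P(\varepsilon)$ in operator norm. By Chebyshev's inequality, it follows that this matrix and its transpose send any nonrandom unit vector to a vector of length $O_P(\varepsilon)$.

Now set $\theta:=(-\gamma',1)'$. Since $b=A_0\gamma$, Assumption \ref{ass:rank} gives $\|\theta\|\le1+K_2/\underline s$, and
\[
r:=\hat b-\hat A_0\gamma=(\Delta,\hat b-b)\theta~.
\]
Also $\|A_0^\dagger y\|\le1/\underline s$, so $\|\Delta A_0^\dagger y\|$ and $\|\Delta'u\|$ are both $O_P(\varepsilon)$. Writing $\hat u:=\hat My$ and using the third identity in \eqref{eq:identities}, we conclude that
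\begin{equation}\label{eq:small}
\|r\|=O_P(K_2\varepsilon)\qquad\text{and}\qquad\|\hat u-u\|=O_P(\varepsilon)~.
\end{equation}

\medskip
\noindent\emph{Step 3: The numerator.}
Because $Mb=0$ and $A_0^\dagger b=\gamma$, definition \eqref{eq:xi} gives $\eta_i=u'G_i\theta$. By the first identity in \eqref{eq:identities}, Assumption \ref{ass:linear}(a), and \eqref{eq:small},
\[
\sqrt m\,\hat b'\hat My=\sqrt m\,u'r+\sqrt m\,(\hat u-u)'r
=S+O_P\Big(\frac{K_2a_m}{\sqrt m}\Big)+O_P\Big(\frac{K_1K_2}{\sqrt m}\Big)~.
\]
Both remainders vanish by \eqref{eq:weak}, which proves the first half of \eqref{eq:claim}.

\medskip
\noindent\emph{Step 4: The denominator.}
We have $V=\var[\mvec G_i]$ and $(v\otimes w)'\mvec G_i=w'G_iv$. Hence $D:=\theta\otimes u$ satisfies $\|V^{1/2}D\|=\sigma$, and \eqref{eq:second} implies
\begin{equation}\label{eq:tensor}
\|V^{1/2}(v\otimes w)\|\le\sqrt{2K_1}\,\|v\|\,\|w\|=\sqrt{2K_1}\,\|v\otimes w\|\qquad\text{for all }v,w~.
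\end{equation}
This is a property of the nonrandom matrix $V$, so it applies equally to data-dependent $v$ and $w$. Substituting the first two identities of \eqref{eq:identities} into \eqref{eq:Dhat} yields
\[
\hat D-D=\theta\otimes(\hat u-u)-\begin{pmatrix}\hat A_0^\dagger r\\0\end{pmatrix}\otimes\hat u-\begin{pmatrix}\hat A_0^\dagger y\\0\end{pmatrix}\otimes\hat Mr~.
\]
By \eqref{eq:small}, each of these three Kronecker products has length $O_P(K_2\varepsilon)$. Therefore $\|\hat D\|=O_P(K_2)$. Applying \eqref{eq:tensor} to each product gives $\|V^{1/2}(\hat D-D)\|=O_P(K_1K_2/\sqrt m)=o_P(1)$. Together with Assumption \ref{ass:variance},
\[
\hat D'\hat V\hat D=\|V^{1/2}\hat D\|^2+\hat D'(\hat V-V)\hat D=(\sigma+o_P(1))^2+o_P(K_2^{-2})\,O_P(K_2^2)~.
\]
Since $\sigma\le K_\xi$, the second half of \eqref{eq:claim} follows. \qed

\section{An Auxiliary Lemma for Section \ref{sec:test}}

\begin{lemma}\label{lem:trace}
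Let $Y_1,\dots,Y_m$ be independent, mean-zero $p\times\ell$ random matrices, with $\ell\ge1$ and $\|Y_i\|\le K$ almost surely. Then $W:=\sum_iY_i$ satisfies $E\|W\|\le eK\sqrt{mk}$, where $k:=\lceil\log(1+\ell)\rceil$.
\end{lemma}

\begin{proof}
If $k>m$, use $\|W\|\le mK$. Otherwise, expand
\[
E\|W\|^{2k}\le E\tr\big[(W'W)^k\big]=\sum_{i_1,\dots,i_{2k}}E\tr\big[Y_{i_1}'Y_{i_2}\cdots Y_{i_{2k-1}}'Y_{i_{2k}}\big]~.
\]
Each term is at most $\ell K^{2k}\le e^kK^{2k}$. A term in which some index appears exactly once is zero, by independence. In any other term, all indices lie in some $k$-element subset of $\{1,\dots,m\}$, so there are at most $\binom mk k^{2k}\le(emk)^k$ such terms. Thus $E\|W\|^{2k}\le(e^2K^2mk)^k$, and Jensen's inequality completes the proof.
\end{proof}

\end{document}
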